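# An explicit two-sided estimator for the control error in distributed Poisson control on nonconvex domains

Claude

*Autonomous unpublished manuscript*

**Abstract** — We construct an a posteriori estimator for the $L^2$ error of the control alone in unconstrained linear-quadratic distributed control of the Poisson equation on Lipschitz polygons and polyhedra. For piecewise polynomial controls on shape-regular meshes it is equivalent to this error up to data oscillation, uniformly in the mesh, the data and the regularization parameter. It needs no auxiliary solve and no saturation assumption, and it is evaluated with $O(N)$ element integrals on $N$ elements. Its weights are elementary functions, except for finitely many spherical eigenfunctions at the vertices of a polyhedron. For piecewise polynomial data it yields an adaptive method with near-best meshes. We also treat control constraints and, under a coercivity assumption, semilinear equations. There the estimated error includes the multiplier and the state, respectively, and the constants depend on the regularization parameter.

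**Keywords:** Optimal control, A posteriori error estimates, Corner and edge singularities, Adaptive methods

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected Lipschitz polygon or polyhedron. Given $f,d\in L^2(\Omega)$, $\alpha>0$ and a nonempty closed convex set $Q_{ad}\subset Q=L^2(\Omega)$, we study the problem

$$\inf_{q\in Q_{ad}}\ \tfrac12\|u-d\|^2+\tfrac\alpha2\|q\|^2\quad\text{subject to}\quad-\Delta u=f+q,\quad u\in V=H_0^1(\Omega).\tag{1.1}$$

We ask how far a computed control $q_h$ is from the optimal control $q$.

For an abstract class of unconstrained problems, Becker [1, Theorem 3.1] proved

$$\gamma\|q-q_h\|^2\le\rho+\mathcal R,\qquad\rho\le C\|q-q_h\|^2+\mathcal R.\tag{1.2}$$

Here $q_h$ is the Galerkin solution, $\gamma$ is the coercivity constant of the reduced Hessian, $\rho$ is a weighted residual, and $\mathcal R$ is a cubic remainder which vanishes for (1.1). The weights in $\rho$ contain the unknown solution and the solutions of two further continuous problems. They are approximated on a finer mesh, a step which (1.2) does not cover. Moreover, for (1.1) the gap $C/\gamma$ grows like $1/\alpha$.

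Our main result, Theorem 4.1, removes these limitations for (1.1) with $Q_{ad}=Q$. For *any* piecewise polynomial $q_h$ on a conforming shape-regular mesh with $N$ elements, it gives an explicit $\eta$ such that

$$\|q-q_h\|\le C(\eta+\mathrm{osc}),\qquad\eta\le C(\|q-q_h\|+\mathrm{osc}).\tag{1.3}$$

The constant depends only on $\Omega$, the shape regularity and the polynomial degree. The term $\mathrm{osc}$ vanishes for piecewise polynomial data, the lower bound holds locally, and $\eta$ is obtained from $O(N)$ element integrals. The weights are elementary on polygons and right prisms. On other polyhedra they involve finitely many spherical eigenfunctions, which depend only on $\Omega$ and which we regard as known.

Residual estimators for optimal control usually measure a sum of errors. The two-sided bounds of Kohls, Rösch and Siebert [13] and of Gaspoz, Kreuzer, Veeser and Wollner [9] include the energy errors of state and adjoint. In [9] the gap is reduced to $O(\alpha^{-1/2})$ on general meshes. Gong, Yan and Zhou [10] bound the sum of the three $L^2$ errors from both sides on convex domains. For nonconvex polygons there are weighted upper bounds [19], but [10, Remark 2.3] records efficiency as an open point. For the control alone, Tröltzsch and Volkwein [17] use the exact state and adjoint belonging to $q_h$, and Becker, Innerberger and Praetorius [2] give an upper bound and optimal rates for finitely many parameters. The two-sided bounds of Endtmayer, Langer and Wick [7] for weighted residuals assume saturation. We know of no earlier explicit estimator satisfying (1.3).

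Several of our tools are borrowed. Summing a residual over a multilevel frame, and replacing the fine levels by element and jump terms, is the approach of Harbrecht and Schneider [12] to the energy error of the Poisson problem. Applying the operator to known test functions instead of inverting it is the principle of Donoho's wavelet–vaguelette decomposition [6]. The reduction of (1.1) to a fourth-order equation, the singular functions [11] and Campanato's excess-decay method are classical. The new ingredient is a localized frame for the domain of the squared Dirichlet Laplacian on an arbitrary Lipschitz polygon or polyhedron, with bounds uniform in $\alpha$ (Proposition 3.1).

Section 2 explains the choice of weights and Section 3 constructs them. Section 4 contains the main theorem and the adaptive algorithm. Section 5 deals with constraints and semilinear equations. Section 6 shows that neither the two-mesh estimator nor any purely local estimator satisfies (1.3).

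### 1.1. Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $\|\cdot\|_D$ for the norm of $L^2(D)$, and $|c|$ for the $\ell^2$ norm of a sequence. The Dirichlet Laplacian is $A=-\Delta$, with $D(A)=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$.

Meshes $\mathcal T$ are conforming, simplicial and shape-regular. They have $N$ elements $T$ and facets $S$, and $h$ is the local diameter. Piecewise polynomials have degree at most $\ell$ and may be discontinuous. Unless stated otherwise, constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\ell$ and the shape regularity.

## 2. HYPOTHESES AND STRUCTURE OF THE OPTIMIZATION PROBLEM

We begin with an elementary observation in the abstract setting of [1]. Let $\mathcal L$ be a Lagrangian on a product $X=Q\times V\times V$ of Hilbert spaces, with locally Lipschitz second derivative. Let $x=(q,u,z)$ be a stationary point at which $\mathcal L''(x):X\to X^*$ is invertible.

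**Proposition 2.1.** *Let $x_h=(q_h,u_h,z_h)$ be sufficiently close to $x$. Suppose that $\psi_\lambda\in Q$ and $\pi_\lambda\in X$ satisfy, with $a,b>0$ and for all $(p,w,y)\in X$,*

$$a\|p\|_Q^2\le\sum_\lambda(p,\psi_\lambda)_Q^2\le b\|p\|_Q^2,\qquad\mathcal L''(x_h)(\pi_\lambda,(p,w,y))=(\psi_\lambda,p)_Q.$$

*Then $\eta^2=\sum_\lambda\mathcal L'(x_h)(\pi_\lambda)^2$ satisfies, with $C$ depending only on $\mathcal L$ and $x$,*

$$\|q-q_h\|_Q^2\le\tfrac2a\eta^2+C\|x-x_h\|_X^4,\qquad\tfrac1b\eta^2\le2\|q-q_h\|_Q^2+C\|x-x_h\|_X^4.$$

**Proof.** Let $s=\mathcal L''(x_h)^{-1}\mathcal L'(x_h)$, with control component $s_q$. Taylor's formula gives $\|s-(x_h-x)\|_X\le C\|x-x_h\|_X^2$. By symmetry, $\mathcal L'(x_h)(\pi_\lambda)=(\psi_\lambda,s_q)_Q$. Hence $a\|s_q\|_Q^2\le\eta^2\le b\|s_q\|_Q^2$. $\square$

Thus the unknown weight in (1.2) can be replaced by a family of weights, and the remainder becomes quartic. The difficulty is to find such a family without solving an equation for each member, and to sum the series.

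For (1.1), the optimality system is

$$Au=f+q,\qquad Az=u-d,\qquad q=P(-z/\alpha),\tag{2.1}$$

where $P$ is the projection onto $Q_{ad}$. Every $v\in D(A^2)$ gives a weight $\pi=(A^2v,Av,v)$ with $\psi=\alpha A^2v+v$. The discrete state and adjoint cancel in $\mathcal L'(x_h)(\pi)$, which equals

$$r(v):=(f+q_h,v)-(d,Av)+\alpha(q_h,A^2v).\tag{2.2}$$

For $0<\tau\le1$ we equip $D(A^2)$ and its dual with the norms

$$\|v\|_\tau^2=\|A^2v\|^2+\tau^{-8}\|v\|^2,\qquad\|r\|_*=\sup_{v\ne0}r(v)/\|v\|_\tau .$$

**Proposition 2.2.** *Let $Q_{ad}=Q$, $q_h\in Q$ and $\tau=\min(1,\alpha^{1/4})$. Then*

$$r(v)=(q_h-q,\alpha A^2v+v),\qquad\|\alpha A^2v+v\|\simeq\alpha\|v\|_\tau,\qquad\|q-q_h\|\simeq\alpha^{-1}\|r\|_*.\tag{2.3}$$

**Proof.** The first two equations of (2.1) give

$$(z,A^2v)=(f+q,v)-(d,Av).\tag{2.4}$$

With $z=-\alpha q$ this proves the identity. By the spectral theorem, $\|\alpha A^2v+v\|\simeq\alpha\|A^2v\|+\|v\|$. This gives the second claim, where for $\alpha>1$ we use $\|v\|\lesssim\|A^2v\|$. The third follows because $\alpha A^2+I$ maps $D(A^2)$ onto $Q$. $\square$

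## 3. CONSTRUCTION OF THE WEIGHTS

In this section $\tau\in(0,1]$ is arbitrary, and no constant depends on it.

List the vertices, the open edges, the open sides (if $n=3$) and $\Omega$ itself as *faces* $F_1,\dots,F_M=\Omega$, in order of increasing dimension. Define the 1-Lipschitz functions

$$\delta_0=\tau,\qquad\delta_i=\min\{\delta_{i-1},\operatorname{dist}(\cdot,F_i)\}.$$

Fix $F=F_i$, and put $k=\dim F$, $\nu=n-k$ and $\delta=\delta_{i-1}$. Choose Cartesian coordinates $x=(x',x'')\in\mathbb R^k\times\mathbb R^\nu$ with $F\subset\mathbb R^k\equiv\mathbb R^k\times\{0\}$. Along $F$ the domain coincides with a cone $\mathcal C=\mathbb R^k\times K$, where $\mathcal C=\mathbb R^n$ if $F=\Omega$. More precisely, there is $\kappa=\kappa(\Omega)\in(0,1]$ such that for all $y\in F$

$$\Omega\cap B(y,\kappa\delta(y))=\mathcal C\cap B(y,\kappa\delta(y)),\qquad\mathbb R^k\cap B(y,\delta(y))\subset F.\tag{3.1}$$

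Indeed, the relative boundary of $F$ consists of earlier faces, and a face whose closure does not contain $F$ has distance $\gtrsim\delta(y)$ from $y$.

For $\nu\ge2$, let $Y_j$ be an orthonormal basis of Dirichlet eigenfunctions of the spherical section $K\cap\mathbb S^{\nu-1}$, with eigenvalues $\mu_j(\mu_j+\nu-2)$, $\mu_j>0$. For $\nu=1$ take the single function $Y_1=1$ with $\mu_1=1$. With $\varrho=|x''|$,

$$\Delta(\varrho^{\mu_j+2m}Y_j)=2m(2\mu_j+2m+\nu-2)\,\varrho^{\mu_j+2m-2}Y_j.\tag{3.2}$$

Define the finite, possibly empty, set

$$\mathcal S_F=\{\varrho^{\mu_j+2m}Y_j:\ m\in\mathbb N_0,\ \mu_j+2m\le\sigma\},\qquad\sigma=4-\nu/2,$$

and put $\mathcal S_\Omega=\{1\}$.

For a side, $\mathcal S_F=\{\varrho,\varrho^3\}$. For a corner in two dimensions or an edge in three, with angle $\omega$, the set consists of the functions $\varrho^{j\pi/\omega+2m}\sin(j\pi\vartheta/\omega)$ of degree at most 3. At a vertex of a right prism it consists of the harmonic corner functions of the base times the axial coordinate, up to degree $5/2$.

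Let $\beta$ be the centered tensor-product cardinal B-spline of degree five on $\mathbb R^k$, with $\beta=1$ if $k=0$. We use the following standard facts [5]. The function $\beta$ lies in $W^{5,\infty}$ and has support $[-3,3]^k$. Its integer shifts are linearly independent, form a Riesz sequence and reproduce polynomials of degree five. It is a linear combination of the functions $\beta(2\cdot-j)$, $|j|_\infty\le3$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Put $\chi_t=\chi(\varrho/t)$, or $\chi_t=1$ if $\nu=0$. With $L=20/\kappa$, call $a=(y,t)$ *admissible* if

$$t\in2^{\mathbb Z},\qquad y\in F\cap t\mathbb Z^k,\qquad Lt\le\delta(y).$$

Write $\beta_a=\beta((x'-y)/t)$ and $B_a=\Omega\cap B(y,10t)$. By (3.1), $B_a=\mathcal C\cap B(y,10t)$, and $\delta\ge10t$ on $B_a$. The *children* $(y+jt/2,t/2)$, $|j|_\infty\le3$, of an admissible pair are admissible, since $L-3\ge L/2$.

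The weights are indexed by $\lambda=(F,a,s)$ with $a$ admissible for $F$ and $s\in\mathcal S_F$:

$$w_\lambda=t^{4-n/2}\,\beta_a(x')\,\chi_t(x'')\,s(x''/t)\quad\text{on }B_\lambda:=B_a,\qquad w_\lambda=0\quad\text{elsewhere}.\tag{3.3}$$

We write $t_\lambda=t$. By (3.2), the functions $w_\lambda$, $\Delta w_\lambda$ and $\Delta^2w_\lambda$ are sums of products of a derivative of $\beta_a$ of order at most four with a function $g(\varrho)Y_j$. Here $g$ is smooth for $\varrho>0$ and near zero is a combination of the powers $\varrho^{\mu_j+2m}$, $m\ge0$. All three functions therefore lie in $H_0^1(\Omega)$. Scaling gives

$$\|A^mw_\lambda\|+t_\lambda\|\nabla A^mw_\lambda\|\lesssim t_\lambda^{4-2m},\qquad m=0,1,2.\tag{3.4}$$

**Proposition 3.1.** *Every $r\in D(A^2)^*$ satisfies $\|r\|_*^2\simeq\sum_\lambda r(w_\lambda)^2$.*

The proof requires four lemmas.

**Lemma 3.1.** *For $c\in\ell^2$ we have $\|\sum c_\lambda w_\lambda\|_\tau\lesssim|c|$.*

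**Proof.** Let $v_t$ and $c_t$ be the parts of the sum and of $c$ with $t_\lambda=t$. At a fixed scale the supports have bounded overlap. So (3.4) gives $\|v_t\|\lesssim t^4|c_t|$ and, for $t\le t'$,

$$|(A^2v_t,A^2v_{t'})|=|(\nabla Av_t,\nabla A^2v_{t'})|\lesssim(t/t')\,|c_t|\,|c_{t'}|.$$

Sum over the dyadic scales $t\le t'\le\tau$. $\square$

Let $\mathcal P$ be the span of the products $\pi(x')s(x'')$, where $s\in\mathcal S_F$ and $\pi$ is a polynomial of degree at most four. Put $\mathcal B=\{b\in\mathcal P:\Delta^2b=0\}$ if $k<n$, and $\mathcal B=\mathcal P$ if $k=n$. These spaces are finite-dimensional and invariant under dilations and under translations in $x'$.

**Lemma 3.2.** *Let $k<n$. Suppose $H\in H^1_{loc}(\overline{\mathcal C})$ is harmonic, vanishes on $\partial\mathcal C$ and is homogeneous of degree $m$. Then $H\in\mathcal B$ if $m\le\sigma$, and $|x|^2H\in\mathcal B$ if $m+2\le\sigma$.*

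**Proof.** By separation of variables, a nonzero function with these properties has positive degree. Difference quotients and Caccioppoli's inequality show that each derivative $\partial_{x'}^IH$ has the same properties, with degree $m-|I|$. Hence

$$H=\sum_{|I|<m}(x')^IH_I(x'').$$

Each $H_I\in H^1_{loc}(\overline K)$ vanishes on $\partial K$ and is homogeneous of degree $m-|I|$. Since $\Delta H=0$, the function $\Delta H_I$ is a combination of the $H_{I'}$ with $|I'|=|I|+2$.

We argue by descending induction on $|I|$, using (3.2) to subtract a particular solution. It follows that $H_I$ is a combination of functions $\varrho^{\mu_j+2l}Y_j$ of degree $m-|I|$. Both claims follow, because $|x|^2=|x'|^2+\varrho^2$ and $\Delta^2(|x|^2H)=0$. $\square$

For $y\in\mathbb R^k$ let $E(y,R)=\min_{b\in\mathcal B}\|v-b\|_{\mathcal C\cap B(y,R)}$.

**Lemma 3.3.** *Let $k<n$. There is $\epsilon=\epsilon(\Omega)>0$ with the following property. If $v,\Delta v\in H^1(\mathcal C\cap B(y,R))$ vanish on $\partial\mathcal C$ and $g=\Delta^2v\in L^2$, then*

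$$E(y,\theta R)\lesssim\theta^{4+k/2+\epsilon}E(y,R)+R^3\|\varrho g\|_{\mathcal C\cap B(y,R)},\qquad0<\theta\le\tfrac12.$$

**Proof.** Normalize to $y=0$, $R=1$, and write $\mathcal C^\theta=\mathcal C\cap B(0,\theta)$. Subtracting an element of $\mathcal B$ preserves the hypotheses and $g$. So we may assume $E(0,1)=\|v\|_{\mathcal C^1}$.

Hardy's inequality $\|\varphi/\varrho\|_{\mathcal C^1}\lesssim\|\nabla\varphi\|_{\mathcal C^1}$ holds on $H_0^1(\mathcal C^1)$. For $\nu\ge2$ it follows from Poincaré's inequality on the section of $K$, and for $\nu=1$ it is the classical inequality. The inverse $G$ of the Dirichlet Laplacian of $\mathcal C^1$ therefore satisfies

$$\|G^2g\|_{\mathcal C^1}\lesssim\|Gg\|_{\mathcal C^1}\lesssim\|\varrho g\|_{\mathcal C^1}.$$

The function $b=v-G^2g$ is biharmonic, and $b,\Delta b\in H^1(\mathcal C^1)$ vanish on $\partial\mathcal C$. Expand first $\Delta b$ and then $b$ in the orthonormal Dirichlet eigenfunctions $\Phi_j$ of $\mathcal C\cap\mathbb S^{n-1}$. The singular radial solutions are not in $H^1$, so

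$$b=\sum_j(a_j+b_j|x|^2)\,|x|^{m_j}\Phi_j,\qquad0<m_j\to\infty.$$

The terms are orthogonal on every $\mathcal C^\theta$. With $p=2m_j+n$, the Gram matrix of the two functions in the $j$-th term on $\mathcal C^1$ has entries $\frac1p,\frac1{p+2},\frac1{p+2},\frac1{p+4}$. Its smallest eigenvalue is at least its determinant divided by its trace, hence $\gtrsim p^{-3}$. Thus

$$\sum_j(1+m_j)^{-3}(a_j^2+b_j^2)\lesssim\|b\|_{\mathcal C^1}^2.$$

By Lemma 3.2, the homogeneous terms of degree at most $\sigma$ belong to $\mathcal B$. The others have degree at least $\sigma+\epsilon$ for some $\epsilon>0$. On $\mathcal C^\theta$ their sum has squared norm

$$\lesssim\sum_j\theta^{2\max(m_j,\sigma+\epsilon)+n}(a_j^2+b_j^2)\lesssim\theta^{2\sigma+2\epsilon+n}\|b\|_{\mathcal C^1}^2.$$

Since $2\sigma+n=8+k$, the triangle inequality completes the proof. $\square$

We now remove the faces one at a time. For $0\le i<M$ let $\|v\|_{(i)}=\|A^2v\|+\|\delta_i^{-4}v\|$.

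**Lemma 3.4.** *Let $1\le i\le M$ and $v\in D(A^2)$ with $\|v\|_{(i-1)}\le1$. There is a sum $w=\sum c_\lambda w_\lambda$ of weights of $F_i$ with $|c|\lesssim1$, such that $\|v-w\|_{(i)}\lesssim1$ if $i<M$, and $v=w$ if $i=M$.*

**Proof.** Put $g=A^2v$. For admissible $a=(y,t)$, let $b_a$ be the $L^2(B_a)$ projection of $v$ onto $\mathcal B$, and let $E_a=\|v-b_a\|_{B_a}$. For every fixed $L'$,

$$\sum_{a:\ \delta(y)\le L't}t^{-8}\|v\|_{B_a}^2\le C(L'),\tag{3.5}$$

because $\delta\simeq t$ on these sets, so that they have bounded overlap.

*Step 1.* We prove

$$\sum_at^{-8}E_a^2\lesssim1.\tag{3.6}$$

Let $\theta\le\frac14$ be a power of two and $L^*=(L+1)/\theta$. Call an admissible pair *deep* if $\delta(y)>L^*t$.

Suppose first that $k<n$. For deep $a$ put $t^+=t/\theta$, and let $y^+$ be a point of $t^+\mathbb Z^k$ nearest to $y$. Then $a^+=(y^+,t^+)$ is admissible and $B(y,5t^+)\subset B(y^+,10t^+)$. Lemma 3.3 with $R=5t^+$ and ratio $2\theta$ gives

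$$E_a\lesssim\theta^{4+k/2+\epsilon}E_{a^+}+(t^+)^3\|\varrho g\|_{B_{a^+}}.$$

Each $a^+$ arises from at most $C\theta^{-k}$ pairs. Let $\Sigma$ be the sum in (3.6) restricted to $t\ge t_0>0$; it is finite. Using (3.5) for the pairs that are not deep, we obtain

$$\Sigma\le C\theta^{2\epsilon}\Sigma+C(\theta)\Big(1+\sum_at^{-2}\|\varrho g\|_{B_a}^2\Big),$$

where the first constant is independent of $\theta$. The last sum is $\lesssim\int g^2\sum_{t>\varrho/10}(\varrho/t)^2\lesssim1$. Fix $\theta$ with $C\theta^{2\epsilon}\le\frac12$ and let $t_0\to0$.

If $k=n$, take $\theta=\frac14$. Interior regularity for $\Delta^2$ on balls of radius comparable to $\delta$ gives $\sum_{m\le4}\|\delta^{m-4}\nabla^mv\|\lesssim1$. Cutting off near $\partial\Omega$ shows that the zero extension of $v$ lies in $H^4(\mathbb R^n)$, with norm $\lesssim1$. Split $v$ at frequency $1/t$ and apply the Bramble–Hilbert lemma to the low-frequency part. This yields

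$$\sum_yE_{(y,t)}^2\lesssim\int\min(1,t|\xi|)^{10}|\hat v(\xi)|^2\,d\xi.$$

Since $\sum_tt^{-8}\min(1,t|\xi|)^{10}\lesssim|\xi|^8$, we again have (3.6).

*Step 2.* For each $t$, every $b\in\mathcal P$ has a unique expansion $b=\sum_{y\in t\mathbb Z^k}\beta_{(y,t)}\,b^{[y,t]}$ with $b^{[y,t]}\in\operatorname{span}\mathcal S_F$. On $\mathcal C$ define

$$U_t=\sum_{a=(y,t)\text{ admissible}}\beta_a\,b_a^{[a]}.$$

This function is zero for $t>\tau$. Put

$$\mathcal C_t=\{x\in\mathcal C:\varrho<t\},\qquad Z_{(y,t)}=\{x\in\mathcal C_t:|x'-y|_\infty<t\},\qquad D_t=\bigcup_{(y,t)\text{ deep}}Z_{(y,t)},$$

with $\mathcal C_t=\mathbb R^n$ if $k=n$. We claim that, both for $t'=t$ and for $t'=2t$,

$$\sum_tt^{-8}\Big(\|v-U_{t'}\|_{D_t}^2+\|U_{t'}\|_{\mathcal C_t\setminus D_t}^2\Big)\lesssim1.\tag{3.7}$$

Let $a=(y,t)$ be deep, and let $a'=(y',t')$ be a lattice pair whose spline is not identically zero on $Z_a$. Then $|y-y'|<7t'$. Since $L^*\ge2L+14$, the pair $a'$ is admissible, and $Z_a\subset B_a\cap B_{a'}$. On $Z_a$ we thus have $U_{t'}-b_a=\sum_{a'}\beta_{a'}(b_{a'}-b_a)^{[a']}$. Scaling and equivalence of norms on $\mathcal P$ give

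$$\|v-U_{t'}\|_{Z_a}\lesssim E_a+\sum_{a'}\|b_{a'}-b_a\|_{Z_a}\lesssim E_a+\sum_{a'}E_{a'}.$$

So (3.6) bounds the first part of (3.7).

Next let $x\in\mathcal C_t\setminus D_t$, and let $a'=(y',t')$ be admissible with $\beta_{a'}(x')\ne0$. A point $y\in t\mathbb Z^k$ nearest to $x'$ satisfies $|y-y'|<7t'$ and lies in $F$ by (3.1). Since $x\notin D_t$, we have $\delta(y)\le L^*t$, and hence $\delta(y')\le(L^*+7)t'$. Moreover,

$$\|\beta_{a'}b_{a'}^{[a']}\|_{\mathcal C_t}\lesssim\|b_{a'}\|_{B_{a'}}\le\|v\|_{B_{a'}}.$$

So (3.5) bounds the second part of (3.7).

*Step 3.* Since children are admissible, the refinement relation gives

$$\chi_t(U_t-U_{2t})=\sum_{t_\lambda=t}c_\lambda w_\lambda.$$

The Riesz property of the splines, the linear independence of $\mathcal S_F$ and (3.7) imply

$$|c|^2\lesssim\sum_tt^{-8}\|U_t-U_{2t}\|_{\mathcal C_t}^2\lesssim1.$$

By Lemma 3.1, $w=\sum c_\lambda w_\lambda$ belongs to $D(A^2)$ and $\|A^2w\|\lesssim1$.

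If $k=n$, then $w=\lim_{t\to0}U_t$. Every compact subset of $\Omega$ lies in $D_t$ for small $t$, so (3.7) gives $w=v$.

Let $k<n$. On the shell $\mathcal C_t\setminus\mathcal C_{t/2}$ the series telescopes to $w=\chi_tU_t+(1-\chi_t)U_{2t}$. A point of this shell which lies in $D_t$, or at which $w\ne0$, belongs to some $B_{a'}$ with $t'\ge t$. Hence $\delta_i\ge t/2$ there. With $D=\bigcup_t(D_t\setminus\mathcal C_{t/2})$, estimate (3.7) yields

$$\|\delta_i^{-4}(v-w)\|_D+\|\delta_i^{-4}w\|_{\Omega\setminus D}\lesssim1.$$

It remains to show that $\delta_i\gtrsim\delta$ on $\Omega\setminus D$, for then $\|\delta_i^{-4}v\|_{\Omega\setminus D}\lesssim1$. Let $x\in\Omega$ satisfy $\operatorname{dist}(x,F)\le c_0\delta(x)$ with $c_0$ small. At a nearest point of $\overline F$ we have $\delta\ge(1-c_0)\delta(x)>0$. This point therefore lies in $F$ and equals $(x',0)$, and $x\in\mathcal C$ by (3.1).

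The shell containing $x$ has $t\le2c_0\delta(x)$. A point $y\in t\mathbb Z^k$ nearest to $x'$ lies in $F$ and satisfies $\delta(y)\ge(1-3c_0)\delta(x)>L^*t$ if $c_0$ is small enough. Hence $x\in D$. $\square$

**Proof of Proposition 3.1.** Lemma 3.1 gives $\sum r(w_\lambda)^2\lesssim\|r\|_*^2$. Since $\|v\|_{(0)}\simeq\|v\|_\tau$, applying Lemma 3.4 for $i=1,\dots,M$ writes every $v\in D(A^2)$ as $\sum c_\lambda w_\lambda$ with $|c|\lesssim\|v\|_\tau$. The Cauchy–Schwarz inequality gives the converse bound. $\square$

## 4. THE CASE WITHOUT CONSTRAINTS

We first compute the dual norm of a functional

$$r(v)=(g_0,v)+(g_1,Av)+(g_2,A^2v),\tag{4.1}$$

where $g_0,g_1\in L^2(\Omega)$ and $g_2$ is piecewise polynomial. Let a bar denote the elementwise $L^2$ projection onto polynomials of degree $\ell$, let $\Delta_h$ be the elementwise Laplacian, and let $\hbar=\min(h,\tau)$. Define

$$G_1=\bar g_1-\Delta_hg_2,\qquad G_0=\bar g_0-\Delta_hG_1,$$

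$$J_0=[\partial_{\mathbf n}G_1],\qquad J_1=[G_1],\qquad J_2=[\partial_{\mathbf n}g_2],\qquad J_3=[g_2].$$

On a facet with normal $\mathbf n$, the jump is the value on the side that $\mathbf n$ leaves minus the value on the other side. On boundary facets $\mathbf n$ points outward, $J_1$ and $J_3$ are the traces, and $J_0=J_2=0$. Put

$$\mathcal E_{loc}^2=\|\hbar^4G_0\|^2+\sum_S\sum_{j=0}^3\hbar_S^{7-2j}\|J_j\|_S^2,\qquad\mathcal O^2=\|\hbar^4(g_0-\bar g_0)\|^2+\|\hbar^2(g_1-\bar g_1)\|^2.$$

Let $\Lambda_h$ be the set of those $\lambda$ for which $B_\lambda$ meets an element with $h_T\le t_\lambda$. We define

$$\mathcal E(g_0,g_1,g_2)^2=\sum_{\lambda\in\Lambda_h}r(w_\lambda)^2+\mathcal E_{loc}^2.\tag{4.2}$$

In statements on cost, an *operation* is an arithmetic operation or an exact integral of a given function over one element or facet. We do not count the geometric search for the elements meeting a support.

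**Proposition 4.1.** *For $0<\tau\le1$ and $r$ as in (4.1),*

$$\|r\|_*\lesssim\mathcal E+\mathcal O,\qquad\mathcal E\lesssim\|r\|_*+\mathcal O.$$

*Moreover, $\#\Lambda_h\lesssim N$, and $\mathcal E$ can be evaluated in $O(N)$ operations.*

**Proof.** *Upper bound.* On a Lipschitz polygon or polyhedron, $D(A)\subset H^s(\Omega)$ for some $s>3/2$ [11, Chapter 2]. For $v\in D(A^2)$, the traces

$$\Gamma_0v=v,\qquad\Gamma_1v=-\partial_{\mathbf n}v,\qquad\Gamma_2v=Av,\qquad\Gamma_3v=-\partial_{\mathbf n}Av$$

are therefore bounded in $L^2$ uniformly over all hyperplanes. The weights are rescaled copies of finitely many functions, so $\|\Gamma_jw_\lambda\|_S\lesssim t_\lambda^{7/2-j}$.

Let $\bar r$ be (4.1) with $\bar g_0,\bar g_1$ in place of $g_0,g_1$. Two elementwise applications of Green's formula give

$$\bar r(v)=(G_0,v)+\sum_S\sum_{j=0}^3(J_j,\Gamma_jv)_S.\tag{4.3}$$

For $0<\theta\le1$, let $\Lambda_h^\theta$ be the set of those $\lambda$ for which $B_\lambda$ meets an element with $\theta\hbar_T\le t_\lambda$. Since $t_\lambda<\tau$, we have $\Lambda_h^1=\Lambda_h$. If $\lambda\notin\Lambda_h^\theta$, all elements meeting $B_\lambda$ are larger than $t=t_\lambda$, so their number is bounded. By (3.4) and (4.3),

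$$r(w_\lambda)^2\lesssim t^8\big(\|G_0\|_{B_\lambda}^2+\|g_0-\bar g_0\|_{B_\lambda}^2\big)+t^4\|g_1-\bar g_1\|_{B_\lambda}^2+\sum_{S,j}t^{7-2j}\|J_j\|_{S\cap\operatorname{supp}w_\lambda}^2.$$

All powers of $t$ are at least one. Summing at each scale, and then over the scales $t\lesssim\theta\hbar$, we get

$$\sum_{\lambda\notin\Lambda_h^\theta}r(w_\lambda)^2\lesssim\theta\,(\mathcal E_{loc}^2+\mathcal O^2).\tag{4.4}$$

The case $\theta=1$ and Proposition 3.1 prove the upper bound.

*Lower bound.* By Proposition 3.1 it suffices to bound $\mathcal E_{loc}$. We use bubble functions, squeezed in the normal direction as in [18]. Let $b_T$ and $b_S$ be affine copies of fixed nonzero, nonnegative smooth functions with compact support in the reference element and facet. With $\xi$ the normal coordinate at $S$, put

$$v_T=\hbar_T^8b_TG_0,\qquad v_{S,j}=\pm\hbar_S^{7-2j}\,b_SJ_j\,\xi^j\,\chi\big(|\xi|/(c\hbar_S)\big).$$

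Here $b_SJ_j$ is extended constantly in $\xi$, and $v_{S,j}$ is restricted to the elements adjacent to $S$. The constant $c$ is so small that the support meets no other facet. On boundary facets only odd $j$ occur, so all these functions lie in $D(A^2)$. With the appropriate sign, on $S$ we have

$$\Gamma_jv_{S,j}=j!\,\hbar_S^{7-2j}b_SJ_j,\qquad\Gamma_lv_{S,j}=0\quad\text{for }l\notin\{j,j+2\}.$$

Treat the five parts of $\mathcal E_{loc}^2$ in the order $G_0,J_3,J_2,J_1,J_0$. Let $\zeta^2$ be the current part, $\zeta_0^2$ the sum of the earlier parts, and $v$ the sum of the current test functions. Inverse estimates give

$$\sum_{m=0}^2\|\hbar^{2m-4}A^mv\|^2+\sum_{S,l}\hbar_S^{2l-7}\|\Gamma_lv\|_S^2\lesssim\zeta^2.$$

Hence $|\bar r(v)|\lesssim(\|r\|_*+\mathcal O)\zeta$. On the other hand, (4.3) and equivalence of norms on polynomials give $\zeta^2\lesssim|\bar r(v)|+\zeta_0\zeta$. Thus $\zeta\lesssim\|r\|_*+\mathcal O+\zeta_0$, and the bound follows in five steps.

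*Cost.* The function $h$ is comparable to a continuous piecewise linear function with bounded gradient. Therefore

$$h(x)\lesssim h(\tilde x)+|x-\tilde x|\qquad(x,\tilde x\in\Omega).\tag{4.5}$$

For $\lambda\in\Lambda_h$ this gives $h\lesssim t_\lambda$ on $B_\lambda$. Consequently,

$$\#\Lambda_h\lesssim\sum_{\lambda\in\Lambda_h}t_\lambda^{-n}|B_\lambda|\lesssim\int_\Omega\sum_{t\gtrsim h(x)}t^{-n}\,dx\lesssim\int_\Omega h^{-n}\lesssim N.$$

Write $\chi_t=\chi_{t/2}+(\chi_t-\chi_{t/2})$ in (3.3). Then $w_\lambda$ is a combination of at most $7^k$ weights of children, plus a function $w_\lambda^\circ$ supported in $B_\lambda\cap\{t/4\le\varrho\le t\}$. For $k=n$ we have $w_\lambda^\circ=0$. We compute $r(w_\lambda)$ by this relation, from fine to coarse scales.

A child outside $\Lambda_h$ meets $O(1)$ elements and is integrated directly. Each $w_\lambda^\circ$ is also integrated directly. Its support meets $O(1)$ elements with $h_T\ge t/8$. An element with $h_T<t/8$ meeting this support has $t/8\le\varrho\le9t/8$ at its barycenter. This determines $t$ and $y$ up to boundedly many choices, so each element occurs in this way for $O(1)$ indices. The total is $O(N)$. $\square$

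We can now state the main result.

**Theorem 4.1.** *Let $q$ solve (1.1) with $Q_{ad}=Q$, and let $q_h$ be any piecewise polynomial on $\mathcal T$. With $\tau=\min(1,\alpha^{1/4})$, set*

$$\eta=\alpha^{-1}\mathcal E(f+q_h,-d,\alpha q_h),\qquad\mathrm{osc}=\alpha^{-1}\big(\|\hbar^4(f-\bar f)\|^2+\|\hbar^2(d-\bar d)\|^2\big)^{1/2}.$$

*Then $\eta$ can be evaluated in $O(N)$ operations, and*

$$\|q-q_h\|\lesssim\eta+\mathrm{osc},\qquad\eta\lesssim\|q-q_h\|+\mathrm{osc}.\tag{4.6}$$

*Locally, $\alpha^{-1}|r(w_\lambda)|\lesssim\|q-q_h\|_{B_\lambda}$. Each element or facet indicator of $\eta$ is bounded by the control error and the oscillation on that element or on the adjacent elements. All constants depend only on $\Omega$, $\ell$ and the shape regularity.*

**Proof.** The cost and (4.6) follow from Propositions 2.2 and 4.1. By (2.3),

$$|r(v)|\lesssim\alpha\|q-q_h\|_{\operatorname{supp}v}\|v\|_\tau.$$

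For the local bounds, take $v=w_\lambda$, or carry out the bubble argument with a single element or facet. $\square$

**Corollary 4.1.** *Let $u=A^{-1}f$ and let $u_h$ be piecewise polynomial. With $\tau=1$, the quantity $\mathcal E(0,-f,u_h)$ is equivalent to $\|u-u_h\|$ up to $\|h^2(f-\bar f)\|$.*

**Proof.** For $\tau=1$ we have $\|v\|_\tau\simeq\|A^2v\|$, so

$$\|r\|_*\simeq\|g_2+A^{-1}g_1+A^{-2}g_0\|.\tag{4.7}$$

Apply Proposition 4.1. $\square$

We turn to adaptivity. For the rest of this section, $f$ and $d$ are piecewise polynomial on an initial mesh $\mathcal T_0$ satisfying the matching condition of [15]. All meshes are conforming refinements of $\mathcal T_0$ by newest vertex bisection, so $\mathrm{osc}=0$. Let $Q_{\mathcal T}$ be the discontinuous piecewise polynomials of a fixed degree at most $\ell$, with $L^2$ projection $\Pi_{\mathcal T}$. Let $\eta_{\mathcal T}(p)$ be the estimator for $q_h=p$.

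In place of the Galerkin solution we use the minimizer $q_{\mathcal T}$ of $\eta_{\mathcal T}$ over $Q_{\mathcal T}$. This is a minimal residual method in a dual norm; compare [14].

**Corollary 4.2.** *Uniformly in $\alpha$, we have $\|q-q_{\mathcal T}\|\lesssim\|q-\Pi_{\mathcal T}q\|$. The $L^2$ distance of any $p\in Q_{\mathcal T}$ to $q_{\mathcal T}$ can be halved in $O(N)$ operations.*

**Proof.** The first claim follows from (4.6) and $\eta_{\mathcal T}(q_{\mathcal T})\le\eta_{\mathcal T}(\Pi_{\mathcal T}q)$. Write $\eta_{\mathcal T}(p)=|\mathsf Mp-\mathsf b|$ with a linear map $\mathsf M$. Theorem 4.1 with $f=d=0$ gives $|\mathsf Mp|\simeq\|p\|$. A fixed number of $L^2$ gradient steps therefore suffices. Each step applies the recursion of Proposition 4.1 and its transpose. $\square$

Put $H_0=\max(1,\max_{T\in\mathcal T_0}h_T/\tau)$.

**Lemma 4.1.** *There are $\vartheta<1$ and $\omega=\omega(H_0)>0$ such that every refinement $\mathcal T'$ of $\mathcal T$ with $h'\le\omega h$ satisfies $\|q-\Pi_{\mathcal T'}q\|\le\vartheta\|q-\Pi_{\mathcal T}q\|$.*

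**Proof.** Let $e=\Pi_{\mathcal T}q-q$, $\psi_\lambda=A^2w_\lambda+\alpha^{-1}w_\lambda$ and $c_\lambda=(e,\psi_\lambda)$. By (2.3) and Proposition 3.1, $|c|\simeq\|e\|$. By (4.4) and (4.6), we can fix $\theta$ so small that $\psi=\sum_{\lambda\in\Lambda_h^\theta}c_\lambda\psi_\lambda$ satisfies $(e,\psi)\gtrsim\|e\|^2$. Lemma 3.1 gives $\|\psi\|\lesssim\|e\|$.

Let $\psi_t$ be the part of $\psi$ at scale $t$. By (4.5), $h\lesssim H_0t$ on its support. By (3.4) and $t^4\le\alpha$, we have $t\|\nabla\psi_t\|\lesssim|c_t|$. The Cauchy–Schwarz inequality over the scales gives

$$\|h\nabla\psi\|^2\lesssim H_0^2\sum_tt^2\|\nabla\psi_t\|^2\lesssim H_0^2\|e\|^2.$$

Poincaré's inequality yields $\|\psi-\Pi_{\mathcal T'}\psi\|\lesssim\omega H_0\|e\|$. For small $\omega$ we obtain $(\Pi_{\mathcal T'}e,\psi)\gtrsim\|e\|^2$, hence $\|\Pi_{\mathcal T'}e\|\gtrsim\|e\|$. Finally, $\|q-\Pi_{\mathcal T'}q\|^2=\|e\|^2-\|\Pi_{\mathcal T'}e\|^2$. $\square$

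We use the tree approximation theorem of Binev and DeVore [4], combined with the completion estimate of [3, 15], in the following form. There are $c_1\in(0,1]$ and $C_1$, depending only on $\mathcal T_0$, with this property. Given $\tilde q\in Q_{\tilde{\mathcal T}}$ and $\varepsilon>0$, one can compute in $O(\#\tilde{\mathcal T})$ operations a mesh $\mathcal T=\mathrm{COARSEN}(\tilde q,\varepsilon)$ such that $\|\tilde q-\Pi_{\mathcal T}\tilde q\|\le\varepsilon$ and

$$\#\mathcal T-\#\mathcal T_0\le C_1(\#\mathcal T^*-\#\mathcal T_0)\quad\text{whenever}\quad\|\tilde q-\Pi_{\mathcal T^*}\tilde q\|\le c_1\varepsilon.$$

Let $C_{rel}$ be a constant valid in the upper bound of (4.6). The algorithm follows the refine-and-coarsen pattern of [3].

1. Set $q_0=0$, $\varepsilon_0=C_{rel}\eta_{\mathcal T_0}(0)$ and $j=0$. Stop if $\varepsilon_0=0$.
2. Set $\tilde{\mathcal T}=\mathcal T_j$, $\tilde q=q_j$ and $\varepsilon_{j+1}=\varepsilon_j/2$.
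3. Bisect every element of $\tilde{\mathcal T}$ and restore conformity. Halve the distance of $\tilde q$ to $q_{\tilde{\mathcal T}}$. Repeat this step until $C_{rel}\eta_{\tilde{\mathcal T}}(\tilde q)\le c_1\varepsilon_{j+1}/4$.
4. Set $\mathcal T_{j+1}=\mathrm{COARSEN}(\tilde q,\varepsilon_{j+1}/2)$ and $q_{j+1}=\Pi_{\mathcal T_{j+1}}\tilde q$. Increase $j$ and return to 2.

**Theorem 4.2.** *Let $Q_{ad}=Q$ and let $f,d$ be piecewise polynomial on $\mathcal T_0$. Then $\|q-q_j\|\le\varepsilon_j$ and*

$$\#\mathcal T_j-\#\mathcal T_0\le C_1\min\{\#\mathcal T-\#\mathcal T_0:\ \|q-\Pi_{\mathcal T}q\|\le c_1\varepsilon_j/4\}.$$

*Passing from $j$ to $j+1$ takes at most $C\,\#\mathcal T_j$ operations, where $C$ is independent of $f,d$ and depends on $\alpha$ only through $H_0$.*

**Proof.** Each pass of step 3 turns the error $e=\|q-\tilde q\|$ into at most $\frac12e+\frac32\|q-q_{\tilde{\mathcal T}}\|$. By Corollary 4.2 and Lemma 4.1, the second term is bounded by $\varepsilon_j$ times a geometrically decaying sequence. By (4.6), the loop ends after a number of passes bounded in terms of $H_0$. Each pass multiplies the number of elements by a bounded factor [8]. This proves the cost bound.

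At the end of step 3 we have $\|q-\tilde q\|\le c_1\varepsilon_{j+1}/4$, so $\|q-q_{j+1}\|\le\varepsilon_{j+1}$. If $\|q-\Pi_{\mathcal T}q\|\le c_1\varepsilon_{j+1}/4$, then $\|\tilde q-\Pi_{\mathcal T}\tilde q\|\le c_1\varepsilon_{j+1}/2$, and the property of COARSEN applies. $\square$

The comparison in Theorem 4.2 is with best approximation of the control itself. The approximability of the state plays no role.

## 5. THE CASE OF CONTROL CONSTRAINTS

Let $Q_{ad}$ be any nonempty closed convex set. Put $p=-z/\alpha$, so that $q=Pp$ and $\alpha(p-q)$ is the multiplier of the constraint. Let $p_h$ be piecewise polynomial and $q_h=Pp_h$. This includes the variational discretization, for which $p_h=-z_h/\alpha$. Since $P$ and $I-P$ are nonexpansive,

$$\|p-p_h\|\simeq\|q-q_h\|+\|(p-q)-(p_h-q_h)\|.$$

**Theorem 5.1.** *For problem (1.1), let $\tau=\min(1,\alpha^{1/4})$. Let $\eta=\alpha^{-1}\mathcal E$ and $\mathrm{osc}=\alpha^{-1}\mathcal O$ be formed with $(g_0,g_1,g_2)=(f+q_h,-d,\alpha p_h)$. Then*

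$$\tau^4\|q-q_h\|+\tau^6\|p-p_h\|\lesssim\eta+\mathrm{osc},\qquad\eta\lesssim\|p-p_h\|+\mathrm{osc}.$$

**Proof.** Put $e_p=p_h-p$ and $e_q=q_h-q$. By (2.4),

$$r(v)=\alpha(e_p,A^2v)+(e_q,v).$$

Since $\|e_q\|\le\|e_p\|$ and $\alpha^{-1}\le\tau^{-4}$, we have $\|r\|_*\lesssim\alpha\|e_p\|$.

Let $g=e_p+\alpha^{-1}A^{-2}e_q$, so that $r(v)=\alpha(g,A^2v)$. From $\|v\|_\tau\lesssim\tau^{-4}\|A^2v\|$ we get $\|g\|\lesssim\tau^{-4}\alpha^{-1}\|r\|_*$. The projection satisfies $(e_p,e_q)\ge\|e_q\|^2$, hence

$$\|e_q\|^2+\alpha^{-1}\|A^{-1}e_q\|^2\le(g,e_q).$$

Therefore $\|e_q\|\le\|g\|$ and $\|A^{-1}e_q\|\le\frac12\sqrt\alpha\,\|g\|$. It follows that $\|e_p\|\lesssim(1+\alpha^{-1/2})\|g\|\lesssim\tau^{-2}\|g\|$. Proposition 4.1 completes the proof. $\square$

Now replace the state equation by $Au+\phi(u)=f+q$, with $\phi\in C^2(\mathbb R)$ nondecreasing. The adjoint equation becomes $Az+\phi'(u)z=u-d$. We use the following standard facts [16, Chapter 4]. States and adjoints are bounded in $L^\infty$ for controls in bounded subsets of $L^2$. The reduced functional $j$ is twice continuously differentiable, with $\nabla j(q)=\alpha q+z$.

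Let $q$ be a local solution, and define $p$, $p_h$ and $q_h$ as above. We impose the two hypotheses of [1]: for some $\gamma,\xi>0$,

$$j''(\hat q)(s,s)\ge\gamma\|s\|^2\quad\text{for all }s\in Q\text{ and }\|\hat q-q\|\le\xi,\tag{H1}$$

$$\|q-q_h\|\le\xi.\tag{H2}$$

**Theorem 5.2.** *Assume (H1) and (H2). Let $u_h$ be piecewise polynomial with $\|u_h\|_{L^\infty}\le K_0$, and put $z_h=-\alpha p_h$. With $\tau=1$, define*

$$\eta=\mathcal E\big(0,\phi(u_h)-f-q_h,u_h\big)+\mathcal E\big(0,d-u_h+\phi'(u_h)z_h,z_h\big),$$

*and let $\mathrm{osc}$ be the sum of the two corresponding terms $\mathcal O$. Then*

$$\|p-p_h\|+\|u-u_h\|\lesssim\eta+\mathrm{osc},\qquad\eta\lesssim\|p-p_h\|+\|u-u_h\|+\mathrm{osc}.$$

*Here the constants also depend on $\alpha,\gamma,\xi,K_0,\phi$ and the $L^2$ norms of $f,d,q$.*

**Proof.** Put

$$R_1=u_h+A^{-1}(\phi(u_h)-f-q_h),\qquad R_2=z_h+A^{-1}(d-u_h+\phi'(u_h)z_h).$$

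By (4.7) and Proposition 4.1, it suffices to show that the error is equivalent to $R=\|R_1\|+\|R_2\|$.

Let $\|\hat q-q\|\le\xi$, with state $\hat u$ and adjoint $\hat z$. The differences $e=u_h-\hat u$ and $e'=z_h-\hat z$ satisfy

$$\begin{aligned}e+A^{-1}(ce)&=R_1+A^{-1}(q_h-\hat q),\\e'+A^{-1}(\phi'(u_h)e')&=R_2+A^{-1}\big(e-(\phi'(u_h)-\phi'(\hat u))\hat z\big),\end{aligned}\tag{5.1}$$

where $c=\int_0^1\phi'(\hat u+se)\,ds$ is bounded and nonnegative. Taking $\hat q=q$ gives $R\lesssim\|p-p_h\|+\|u-u_h\|$.

An equation $e+A^{-1}(ce)=b$ implies $e=b-(A+c)^{-1}(cb)$, hence $\|e\|\lesssim\|b\|$. Applying this to both lines of (5.1), we find

$$\|u_h-\hat u\|+\|z_h-\hat z\|\lesssim R+\|q_h-\hat q\|.\tag{5.2}$$

Take $\hat q=q_h$. We have $j'(q)(q_h-q)\ge0$, and the definition of $P$ gives $(\alpha q_h+z_h,q_h-q)\le0$. So (H1) yields

$$\gamma\|q-q_h\|^2\le(\alpha q_h+\hat z,q_h-q)\le(\hat z-z_h,q_h-q).$$

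Thus $\|q-q_h\|\lesssim R$ by (5.2). Now use (5.2) with $\hat q=q$. $\square$

Without constraints we have $p=q$ and $p_h=q_h$. Theorem 5.2 is then an $L^2$ counterpart of [1, Theorem 3.2] with explicit weights and no remainder.

## 6. TWO EXAMPLES

Let $\Omega=(0,1)^2$, $\alpha=1$, $d=0$ and $Q_{ad}=Q$. We use uniform meshes of squares of side $h$, with $1/h$ even, cut by parallel diagonals. Let $V_h$ be the linear finite elements and let the control space be any closed subspace of $Q$. If $f\perp V_h$, the Galerkin solution $(q_h,u_h,z_h)$ is zero, whereas $q=-(A^2+I)^{-1}f$. In both examples $\mathrm{osc}=0$ for $\ell=2$.

**Example 6.1 (the two-mesh estimator is not reliable).** The discontinuous piecewise linear functions have dimension $6/h^2$, while $\dim V_{h/2}<4/h^2$. Hence some piecewise linear $f\ne0$ is orthogonal to $V_{h/2}$. All discrete solutions on both meshes vanish, and so do the approximate weights of [1, Section 3]. The resulting estimator is zero, although $q\ne q_h$.

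**Example 6.2 (no local estimator is reliable and efficient).** Fix $m\in\mathbb N$. Let $\tilde\eta^2=\sum_T\tilde\eta_T^2$, where $\tilde\eta_T$ is any function of the mesh and of the restrictions of $f,q_h,u_h,z_h$ to the $mh$-neighborhood of $T$. We show that $\tilde\eta\simeq\|q-q_h\|$ cannot hold uniformly in $h$ for piecewise quadratic $f$.

Suppose it does. Zero data then give $\tilde\eta_T=0$. Let $\hat T$ be a triangle of the unit grid, and let $\pi\ne0$ be a quadratic polynomial on $\hat T$ orthogonal to the linear polynomials, extended by zero. Put

$$f_i=h^{-4}\pi((\cdot-x_i)/h),\qquad x_1=(\tfrac12,\tfrac12),\qquad x_2=x_1+((2m+4)h,0).$$

For $f=f_1$ and for $f=f_1-f_2$ the Galerkin solution is zero. No neighborhood meets both supports, so $\tilde\eta(f_1-f_2)\ge\tilde\eta(f_1)$.

Interior regularity and the embedding $H^4\subset C^{2,1/2}$ give, for $i=1,2$,

$$(f_i,v)=\tfrac12\int_{\hat T}\pi(\xi)\,\xi^\top\nabla^2v(x_1)\xi\,d\xi+O(h^{1/2})\|(A^2+I)v\|.$$

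The first term is a nonzero functional independent of $h$ and $i$. Hence $\|q(f_1)\|\ge c>0$ for small $h$, while $\|q(f_1-f_2)\|=O(h^{1/2})$. This is a contradiction. A nonlocal part, such as the sum over $\Lambda_h$ in (4.2), is therefore necessary even on a convex domain.

## 7. CONCLUSIONS

For unconstrained distributed Poisson control, we have replaced the unknown weights of [1, Theorem 3.1] by a fixed family of splines and singular functions. The resulting estimator is reliable and locally efficient for the control error alone, up to oscillation and uniformly in $\alpha$, on every Lipschitz polygon and polyhedron. For piecewise polynomial data it leads to meshes of near-best size.

This result does not cover the whole abstract class of [1]. In that generality we have only Proposition 2.1, which gives no construction of the weights. With constraints our lower bound includes the multiplier error, and for semilinear equations it includes the state error. We have not analyzed the effect of quadrature or of approximating the vertex eigenfunctions, and we have not determined the constants numerically.
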